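\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\kl}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{Overspecified Mixture Discriminant Analysis for Arbitrary Densities:\\
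Convergence of EM and a Sharp Threshold for Bayes Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture Discriminant Analysis (MDA) partitions each class by $k$-means and then uses the Expectation-Maximization (EM) algorithm to fit Gaussian components with a shared covariance. Existing guarantees for this procedure assume Gaussian data. We prove that it is Bayes consistent for arbitrary class densities with finite variance and finite entropy, in every dimension. It suffices that the distortion of the initial partition tends to zero, the number of iterations $t$ tends to infinity, and the number of components $k$ is $o(n)$, where $n$ is the sample size. No separation, smoothness, regularization or global optimization is required. At the population level, the Kullback--Leibler error is $O(1/t)$, uniformly in $k$, plus a term that vanishes with the initial distortion. We also show that the exponent of $t$ is optimal, that consistency fails for Gaussian classes when $k$ is an arbitrarily small fixed fraction of $n$, and that spherical MDA fails on data confined to a subspace even with an infinite sample. The main tool is a global {\L}ojasiewicz-type inequality for EM with a learned covariance, which we derive from the entropy power inequality.
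\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) describes each class by one Gaussian, with a covariance matrix common to all classes. Its error approaches the Bayes risk when this description is correct, and in general it does not otherwise. Mixture Discriminant Analysis \citep{HT96} was designed for the second situation. It splits each class into cells by $k$-means, turns the cells into Gaussian components with one shared covariance, and improves the fit by the EM algorithm \citep{DLR77}. The right number of components is unknown, and for natural data there is usually none, so it is common to \emph{overspecify} the model by choosing a generous number.

\citet{B25} recently gave guarantees for this practice. They fit two components, with fixed unequal weights and a learned variance, to each of the classes $\mathcal{N}(\pm\bmu,\bI)$, and show that EM approaches the Bayes risk exponentially fast from a suitable start. Their remote sensing experiments point to something much broader: extra components seem to do no harm, and they help on non-Gaussian classes, which their theory does not cover. This raises two questions. Does the MDA algorithm reach the Bayes risk when nothing is known about the shape of the classes? And how many components can be used before overspecification does harm?

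The fact that Gaussian mixtures can approximate any density answers neither question. The likelihood is not concave, and the $k$-means start is not close to optimal. The initial density oscillates at the scale of the cells, and its error stays bounded away from zero as $k\to\infty$ (Lemma~\ref{lem:ripple}). EM has to widen the components enough to remove these oscillations, without stalling on the way and without widening them so much that the shape of the classes is lost.

In this work, we show that EM does so for all class densities with finite variance and entropy. At the population level, $O(1/\epsilon)$ iterations from any sufficiently fine partition reduce the Kullback--Leibler (KL) divergence to $\epsilon$. The number of iterations does not depend on $k$. With $n$ observations, the classification error converges to the Bayes risk as long as $k/n\to0$, however long EM is run. This condition cannot be weakened. It is the same condition as in the consistency theorem of \citet{S77} for the $k$-nearest neighbor rule.

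Our starting point is an observation of \citet{B25}: in their model, the likelihood satisfies a local Polyak--{\L}ojasiewicz inequality once the variance is learned along with the location. We find that a learned variance yields an inequality of this kind that is global and holds for arbitrary data. In particular, every fixed point of EM with a small covariance is nearly a global optimum.

\paragraph{Notation.}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. We write $\phi_{\bS}$ for the density of $\mathcal{N}(\mathbf{0},\bS)$ and $\phi:=\phi_{\bI}$. The vector $\bZ$ is standard normal and independent of everything else. Densities, integrals and the norm $\|\cdot\|_1$ on $\R^d\times[m]$ refer to the product of Lebesgue and counting measure. Entropy is $\Ent(q):=-\int q\log q$, and $\MI$ denotes mutual information. Constants $c,C$ may depend on the data distribution, but not on $n$, $k$ or $t$, and may change from line to line. A \emph{modulus} is a nondecreasing function $\varrho\ge0$ with $\varrho(s)\to0$ as $s\to0$.

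\section{Related Work}

Global results for EM on Gaussian mixtures generally assume that the data come from such a mixture. \citet{BWY17} developed the local theory, and \citet{J16} showed that bad local maxima exist with three components of fixed weight and variance. The structure of these maxima was described by \citet{C24}. For general data, \citet{KKS21} proved a $1/t$ rate of convergence to stationarity, which does not bound the error of the fit.

Overspecified fits to a single Gaussian were studied by \citet{D20}, \citet{XFD24} and \citet{ALP25}. \citet{Z25} proved global convergence of overparameterized gradient EM for well-separated mixtures with known covariance, and \citet{Z26} showed that a separation of nearly $\sqrt d$ is needed for a closely related algorithm when the overparameterization is moderate. \citet{BB26} proved that population EM with free weights converges globally for univariate Gaussian mixtures with known variance, and that it can be exponentially slow in the squared separation. Our results are complementary. They need many components, but they hold in every dimension, for data that need not be a mixture, with an explicit iteration bound and with finite samples.

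Mixtures with a growing number of components are classical density estimators \citep{GH82,P94,LB99,GW00,GV01}. The guarantees in that literature concern global maximizers of the likelihood over a sieve, or procedures that add components one at a time. They do not cover the iterates of EM. For MDA trained by EM, the error bounds we know of are those of \citet{L25} and \citet{B25}, for two components fitted to a Gaussian class.

Our proofs use several known ideas: the free energy form of EM \citep{NH98}, the entropy power and Stam inequalities \citep{St59,DCT91}, the trajectory length argument of \citet{Lo63}, and the $L_1$ theory of kernel estimates \citep{De83}. Comparing a fine quantizer with additive Gaussian noise is standard in rate-distortion theory \citep{LZ94}. \citet{BD26} relate the Fisher information of a Gaussian mixture to its number of components, and \citet{MWY24} show that too few components cannot approximate a flat density. Lemma~\ref{lem:ripple} is a qualitative local form of the latter fact.

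\section{Main results}

Let $\bU=(\bX,Y)\in\R^d\times[m]$ have distribution $\D$. We call $\D$ \emph{admissible} if it has a density $p$ and
$$
\E\|\bX\|^2<\infty,\qquad \int p\log p<\infty .
$$
Equivalently, every class is at finite KL divergence from a Gaussian. All bounded densities with finite variance qualify. Put $v:=\E\|\bX-\E[\bX\mid Y]\|^2$ and
$$
B:=3d+\log m+\frac d2\log\frac{2\pi e v}{d}-\Ent(p).
$$
Then $B-3d\ge0$ is the KL divergence from $p$ to the spherical LDA model with equal priors. Explicit rates will involve the Fisher information $\Fi:=4\int\|\nabla_{\bx}\sqrt p\|^2\in(0,\infty]$.

The MDA model has $k$ components in total, and component $j$ belongs to a class $y_j$. Its density is
\begin{equation}
f_{\bth}(\bx,y)=\sum_{j:\,y_j=y}w_j\,\phi_{\Sg}(\bx-\bmu_j),\qquad \bth=\big((w_j),(\bmu_j),\Sg\big),\quad\sum_{j=1}^kw_j=1.\label{eq:model}
\end{equation}
The covariance lies in a space $\mathcal V$, which consists of the multiples of $\bI$ (the \emph{spherical} model), of the diagonal matrices, or of all symmetric matrices. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Set $\omega:=1$ in the spherical model and $\omega:=\sqrt d$ otherwise.

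EM is run on a distribution $Q$. This is $\D$ for \emph{population EM}, and the empirical distribution $\D_n$ of $n$ i.i.d.\ observations for \emph{sample EM}. An \emph{assignment} is a random index $J\in[k]$, defined jointly with $\bU\sim Q$, such that $y_J=Y$. The two steps are as follows.
\begin{itemize}
\item The \emph{M step} turns an assignment into a parameter, discarding components of weight zero:
$$
w_j=\Pr[J=j],\qquad\bmu_j=\E[\bX\mid J=j],\qquad\Sg=\Pi\E\big[(\bX-\bmu_J)(\bX-\bmu_J)^\top\big].
$$
\item The \emph{E step} turns a parameter into its \emph{posterior assignment}:
$$
\Pr[J=j\mid\bU]=\tau_j(\bU):=\mathbf 1[y_j=Y]\,w_j\phi_{\Sg}(\bX-\bmu_j)/f_{\bth}(\bU).
$$
\end{itemize}
The algorithm applies the M step to an initial assignment, such as a $k$-means partition of the classes, to get $\bth_0$. Each further E step and M step leads from $\bth_t$ to $\bth_{t+1}$. The initialization enters our bounds only through its \emph{distortion}, that is, its $k$-means cost
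$$
s_0:=\E\|\bX-\E[\bX\mid J]\|^2=\tr\Sg_0 .
$$
We write $f_t:=f_{\bth_t}$ and $h_t(\bx)\in\arg\max_yf_t(\bx,y)$ for population EM, and $\hat f_t$, $\hat h_t$ for sample EM. The error of a classifier is $\Err[h]:=\Pr_{\D}[h(\bX)\ne Y]$, and $\Err^\ast$ is the Bayes risk.

Our first result concerns an infinite sample.

\begin{theorem}\label{thm:pop}
For every admissible $\D$ there is a modulus $\varrho_1$ such that, for every $k$, every initial assignment and every $t\ge1$, population EM satisfies
$$
\frac12\big(\Err[h_t]-\Err^\ast\big)^2\le\kl[p\parallel f_t]\le\frac{B+4d}{t}+\varrho_1(s_0).
$$
If $\Fi<\infty$, one can take $\varrho_1(s)=2Be^{\sqrt{B/d}}\,(s\Fi/B)^{1/(4\omega+1)}$.
\end{theorem}

With a finite sample, the only additional cost is a function of $k/n$.

\begin{theorem}\label{thm:sample}
For every admissible $\D$ there are $c_0>0$ and a modulus $\varrho_2$ such that the following holds almost surely for all large $n$. For every $k\le c_0n$ and every initial assignment, which may depend on the data, all covariance iterates of sample EM are nonsingular, and for all $t\ge1$,
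$$
\Err[\hat h_t]-\Err^\ast\le\|\hat f_t-p\|_1\le\sqrt{\frac{2(B+4d)}{t}}+\varrho_2\Big(s_0+\frac kn\Big).
$$
If $\Fi<\infty$, one can take $\varrho_2(u)=Cu^{1/(10d+8)}$.
\end{theorem}

The bound holds simultaneously for all runs. It therefore covers restarts, data-driven stopping, and every fixed point of sample EM with a small covariance.

The third result shows that the rate in $t$, the condition on $k/n$, and the existence of a density are all essential. Its last two parts use the two-Gaussian model of \citet{B25}. In these parts $k$ is even, each class has $k/2$ components, and ties between optimal fits are broken in a way that commutes with translating a class.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $\D$ be any admissible distribution. For each large $k$, start population EM from an assignment with $s_0=O(k^{-2/d})$, and let $\bar D_t:=\limsup_{k\to\infty}\kl[p\parallel f_t]$. Then
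$$
\bar D_t\le\frac{B+4d}{t}\quad\text{for all }t\ge1,\qquad\text{but}\qquad\limsup_{t\to\infty}\;t(\log t)^3\,\bar D_t=\infty .
$$
\item Let $Y$ be uniform on $\{\pm1\}$ and $\bX=Y\bmu+\bZ$. There is $\alpha_0=\alpha_0(d)>0$ with the following property. Suppose that $k/n\to\alpha\in(0,\alpha_0)$, and let $\hat h$ be the classifier of the maximum likelihood spherical fit. This fit is a fixed point of sample EM and its variance tends to zero in probability, but
$$
\liminf_{n\to\infty}\int\E\big[\Err[\hat h]-\Err^\ast\big]\,\phi(\bmu)\,d\bmu>0 .
$$
\item Let $1\le r<d$, let $Y$ be uniform on $\{\pm1\}$, and let $\bX=(Y\bmu+\bZ,\mathbf 0)\in\R^r\times\R^{d-r}$. Start spherical population EM from an optimal $k/2$-means partition of each class. Then, for every sequence $t_k\ge0$,
$$
\liminf_{k\to\infty}\int_{\R^r}\big(\Err[h_{t_k}]-\Err^\ast\big)\,\phi(\bmu)\,d\bmu>0 .
$$
\end{enumerate}
\end{theorem}

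Optimal $k$-means partitions satisfy $s_0=O(k^{-2/d})$ whenever $\bX$ has a finite moment of order greater than two \citep{GL00}. By dominated convergence, Parts 2 and 3 imply that along any subsequence the classifier is inconsistent for some fixed $\bmu$. In Part 3, one component per class gives the Bayes classifier, so the failure is caused by overspecification.

\begin{corollary}\label{cor:iff}
Let $k_n\to\infty$.
\begin{enumerate}
\item Suppose that $k_n/n\to0$ and that the number of components of each class tends to infinity. Initialize by $k$-means within each class, using its first observations as seeds and any number of Lloyd iterations. Then $\Err[\hat h_{t_n}]\to\Err^\ast$ almost surely, for every admissible $\D$ and every $t_n\to\infty$.
\item In the spherical model, $k_n/n\to0$ is necessary and sufficient for the following property: $\Err[\hat h_{t_n}]\to\Err^\ast$ in probability for every admissible $\D$, every $t_n\to\infty$, and all initial assignments with at most $k_n$ components and $s_0\to0$ in probability.
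\end{enumerate}
\end{corollary}

The idea behind Theorems~\ref{thm:pop} and~\ref{thm:sample} is the following. The E step cuts the data into soft cells. Measured in units of $\Sg$, the average Fisher information of the cells exceeds their average spread only by a contribution from $p$, which is small when $\Sg$ is small. If an iteration gains little likelihood, then $\Sg$ already matches this spread. The cells are then close to equality in Stam's inequality. Hence they are nearly Gaussian, and the fit is accurate.

Section~\ref{sec:pop} makes this precise and controls the growth of $\Sg_t$. Section~\ref{sec:finite} treats finite samples. Section~\ref{sec:proofs} proves the results above, and Appendix~\ref{app} contains the deferred proofs.

\section{Convergence in KL distance}

Let $Q$ be any distribution on $\R^d\times[m]$ with a finite second moment, and define the risk
$$
L(\bth):=-\E_Q\log f_{\bth}(\bU).
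$$
For $Q=\D$ we have $L(\bth)-\Ent(p)=\kl[p\parallel f_{\bth}]$. For $\bS\succ0$, let $q_{\bS}$ be the density of $(\bX+\bS^{1/2}\bZ,Y)$, and let $H_Q(\bS):=\Ent(q_{\bS})$. Adding independent noise increases entropy and decreases mutual information. Therefore, in the order $\preceq$,
\begin{equation}
H_Q(\bS)\ \text{ is nondecreasing,}\qquad H_Q(\bS)-\tfrac12\log\det(2\pi e\bS)\ \text{ is nonincreasing.}\label{eq:mono}
\end{equation}
We will also use that $\Pi$ preserves the trace, and that $\tr(\bS^{-1}\mathbf W)=\tr(\bS^{-1}\Pi\mathbf W)$ for invertible $\bS\in\mathcal V$.

\subsection{Population-Level Analysis}\label{sec:pop}

The lemmas of this subsection hold for every $Q$ as long as the covariances involved are nonsingular. For $Q=\D$ this is automatic, because $\bX$ has a density.

\paragraph{One EM iteration.}
Let $J$ be the posterior assignment of $\bth$, and let $\bth^+$ be the result of the next M step. Put
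$$
\Delta:=L(\bth)-L(\bth^+),\qquad\bV:=\Sg^{-1/2}(\bX-\bmu_J),\qquad a:=\tfrac1d\E\|\bV\|^2,\qquad\bar a:=\max(a,1).
$$
The next two lemmas are proved in Appendices~\ref{app:step} and~\ref{app:smooth}.

\begin{lemma}\label{lem:step}
We have $\Delta\ge0$ and
\begin{enumerate}
\item $L(\bth^+)\le\MI(\bU;J)+\frac12\log\det(2\pi e\Sg)+\frac d2\log a$,
\item $d\log\bar a\le2\sqrt{d\Delta}$ and $d\bar a\le2d+4\Delta$,
\item $\Sg^+\preceq\exp\big(2\omega\sqrt{\Delta/d}\big)\,\Sg$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
\leavevmode
\begin{enumerate}
\item For every $\bth$ and $b>0$, we have $H_Q(b\Sg)+\kl[q_{b\Sg}\parallel f_{\bth}]\le L(\bth)+db/2$.
\item Suppose that some assignment $J$ satisfies $\Pr[J=j]=w_j$ for all $j$ and $\E\|\Sg^{-1/2}(\bX-\bmu_J)\|^2\le A$, where $A\ge d$. Then $L(\bth)\le\Ent(f_{\bth})+\frac52A$.
\item If $v_Q:=\E_Q\|\bX-\E_Q[\bX\mid Y]\|^2\le2v$, then every output $\bth$ of an M step satisfies $\tr\Sg\le2v$ and $L(\bth)\le\Ent(p)+B$.
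\end{enumerate}
\end{lemma}

\paragraph{A global {\L}ojasiewicz inequality.}
We begin with the case of finite Fisher information, where the argument is short.

\begin{theorem}\label{thm:loj}
Let $Q=\D$ be admissible with $\Fi<\infty$. For every $k$ and every $\bth$,
$$
\kl[p\parallel f_{\bth^+}]\le2\sqrt{d\Delta}+\tfrac12\|\Sg\|\Fi .
$$
At a fixed point of population EM, $\kl[p\parallel f_{\bth}]\le\frac d2\log\big(1+\|\Sg\|\Fi/d\big)$.
\end{theorem}

\begin{proof}
Given $J=j$, the density of $\bX$ is $\nu_j\propto p(\cdot,y_j)\tau_j(\cdot,y_j)$. Since $\sqrt{\tau_j}$ and its gradient are bounded, $\nu_j$ has finite Fisher information. Differentiating $\log\tau_j$ gives
$$
\Sg^{1/2}\nabla\log\nu_J(\bX)=\Sg^{1/2}\nabla_{\bx}\log p(\bU)-\big(\bV-\E[\bV\mid\bU]\big).
$$
The two terms on the right are orthogonal in $L_2$, so
$$
\E\|\Sg^{1/2}\nabla\log\nu_J(\bX)\|^2\le\|\Sg\|\Fi+da .
$$
Stam's inequality states that a density $\nu$ on $\R^d$ satisfies $\Ent(\nu)\ge\frac d2\log\big(2\pi ed/\E_\nu\|\nabla\log\nu\|^2\big)$. Apply it to the law of $\Sg^{-1/2}\bX$ given $J=j$, and average over $j$ by Jensen's inequality:
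$$
\Ent(\bX\mid J)\ge\tfrac12\log\det(2\pi e\Sg)-\tfrac d2\log\big(a+\|\Sg\|\Fi/d\big).
$$
Since $J$ determines $Y$, we have $\MI(\bU;J)=\Ent(p)-\Ent(\bX\mid J)$. Part 1 of Lemma~\ref{lem:step} now yields
$$
\kl[p\parallel f_{\bth^+}]\le\tfrac d2\log a+\tfrac d2\log\big(a+\|\Sg\|\Fi/d\big)\le d\log\bar a+\tfrac12\|\Sg\|\Fi .
$$
The first claim follows from Part 2 of that lemma. At a fixed point $a=1$, which gives the second.
\end{proof}

\paragraph{Removing the smoothness assumption.}
Rough densities and empirical distributions have infinite Fisher information. We replace it by the increase of entropy between two small noise levels.

\begin{lemma}\label{lem:epi}
For every $Q$, every $\bth$ and every $b\in(0,\frac12]$,
$$
L(\bth^+)\le H_Q(b\Sg)+2\sqrt{d\Delta}+\frac{H_Q(b\Sg)-H_Q(b^2\Sg)}{b}+6b(d+\Delta).
$$
\end{lemma}

\begin{proof}
Write $\bX_u:=\bX+\sqrt u\,\Sg^{1/2}\bZ$ and $\bU_u:=(\bX_u,Y)$, and put $\gamma:=H_Q(b\Sg)-H_Q(b^2\Sg)\ge0$.

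We first show that the noise destroys little information about $J$. Let $\tilde f$ and $\tilde\tau_j$ be the density and the posterior probabilities obtained from $\bth$ by replacing $\Sg$ with $(1-b)\Sg$. Conditional entropy is at most cross-entropy, so
$$
\MI(\bU;J)-\MI(\bU_b;J)\le\E\log\frac{\tau_J(\bU)}{\tilde\tau_J(\bU_b)}
=\E\log\frac{\phi_{\Sg}(\bX-\bmu_J)}{\phi_{(1-b)\Sg}(\bX_b-\bmu_J)}+\E\log\frac{\tilde f(\bU_b)}{f_{\bth}(\bU)} .
$$
Because $\E[\tilde f(\bU_b)\mid\bU]=f_{\bth}(\bU)$, the last term is nonpositive by Jensen's inequality. The other term equals $\frac d2\big[\log(1-b)-a+\frac{a+b}{1-b}\big]$. Using $\log(1-b)\le-b$, we obtain
\begin{equation}
\MI(\bU;J)-\MI(\bU_b;J)\le\frac d2\cdot\frac{b(a+b)}{1-b}\le\frac d2\,b\bar a(1+4b).\label{eq:infoloss}
\end{equation}

Next, define $N_u>0$ by $\Ent(\bX_u\mid J)=\frac12\log\det(2\pi e\Sg)+\frac d2\log N_u$, so that
\begin{equation}
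\MI(\bU_u;J)=H_Q(u\Sg)-\tfrac12\log\det(2\pi e\Sg)-\tfrac d2\log N_u.\label{eq:Nu}
\end{equation}
The entropy power inequality states that $\exp(2\Ent/d)$ is superadditive over sums of independent vectors in $\R^d$. Apply it conditionally on $J=j$, writing $\bX_b$ in law as $\bX_{b^2}$ plus independent noise of covariance $(b-b^2)\Sg$. Averaging the logarithms over $j$, and using convexity of $x\mapsto\log(e^x+b-b^2)$, gives $N_b\ge N_{b^2}+b-b^2$. Combine this with \eqref{eq:Nu}, with $\MI(\bU_{b^2};J)\le\MI(\bU;J)$, and with \eqref{eq:infoloss}:
$$
\frac{b(1-b)}{N_b}\le1-\frac{N_{b^2}}{N_b}\le\log\frac{N_b}{N_{b^2}}
=\frac2d\big[\gamma+\MI(\bU_{b^2};J)-\MI(\bU_b;J)\big]\le b\bar a\Big(1+4b+\frac{2\gamma}{db}\Big).
$$
Since $-\log(1-b)\le2b$, it follows that $-\log N_b\le\log\bar a+6b+2\gamma/(db)$. Substituting \eqref{eq:infoloss}, \eqref{eq:Nu} and this bound into Part 1 of Lemma~\ref{lem:step}, we get
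$$
L(\bth^+)\le H_Q(b\Sg)+d\log\bar a+3db+\frac\gamma b+\frac32\,db\bar a .
$$
Part 2 of Lemma~\ref{lem:step} completes the proof.
\end{proof}

\paragraph{Controlling the covariance.}
These inequalities are useful only while $\Sg_t$ is small, and $\Sg_t$ does grow. The next lemma shows that the risk becomes small before $\Sg_t$ has grown by more than a factor independent of $k$. From then on, the monotonicity of EM keeps the risk small. Write $\Delta_t:=L(\bth_t)-L(\bth_{t+1})$ and
$$
\Lambda_\epsilon:=\big(Be^{\sqrt{B/d}}/\epsilon\big)^{4\omega}.
$$

\begin{lemma}\label{lem:dyn}
Let $\epsilon\in(0,B]$, and let $\ell\in\R$ satisfy $L(\bth_0)\le\ell+B$. Suppose that
\begin{equation}
L(\bth_{t+1})\le\ell+2\sqrt{d\Delta_t}\qquad\text{whenever }\Sg_t\preceq\Lambda_\epsilon\Sg_0.\label{eq:hyp}
\end{equation}
Then $L(\bth_T)\le\ell+\max\{\epsilon,(B+4d)/T\}$ for all $T\ge1$.
\end{lemma}

\begin{proof}
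Put $e_t:=L(\bth_t)-\ell$ and assume that $e_T>\epsilon$. Then $\epsilon<e_t\le B$ for all $t\le T$. Suppose that $t<T$ and $\Sg_t\preceq\Lambda_\epsilon\Sg_0$. By \eqref{eq:hyp}, $e_t\le2\sqrt{d\Delta_t}+\Delta_t$. Multiplying by $\sqrt{\Delta_t}/e_t$ and using $\Delta_t\le e_t$, we find
$$
\sqrt{\Delta_t}\le\Delta_t\Big(\frac{2\sqrt d}{e_t}+\frac1{\sqrt{e_t}}\Big)\le\int_{e_{t+1}}^{e_t}\Big(\frac{2\sqrt d}{x}+\frac1{\sqrt x}\Big)dx .
$$
If this holds for all $t<t'$, where $t'\le T$, then $\sum_{t<t'}\sqrt{\Delta_t}\le2\sqrt d\log(B/\epsilon)+2\sqrt B$. Part 3 of Lemma~\ref{lem:step} then gives $\Sg_{t'}\preceq\Lambda_\epsilon\Sg_0$. By induction, \eqref{eq:hyp} applies to every $t<T$. Thus $e_t\ge e_{t+1}+e_{t+1}^2/(4d)$, which implies
$$
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac1{e_{t+1}+4d}\ge\frac1{B+4d}.
$$
Summing over $t<T$ gives $e_T\le(B+4d)/T$.
\end{proof}

\subsection{Finite-Sample Analysis}\label{sec:finite}

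The usual approach compares the sample iterates with the population iterates. We instead apply Lemma~\ref{lem:epi} directly to $Q=\D_n$. The data then enter only through the entropy of a Gaussian kernel density estimate.

Let $\D$ be admissible. Write $p_{\bS}$ and $\hat p_{\bS}$ for $q_{\bS}$ when $Q=\D$ and $Q=\D_n$, respectively. Put $M:=2v+1$ and
$$
\psi(s):=\sup_{0\prec\bS\preceq s\bI}\big\{\Ent(p_{\bS})-\Ent(p)+\|p_{\bS}-p\|_1\big\},\qquad
\mathcal S_n:=\big\{0\prec\bS\preceq M\bI:\ n\sqrt{\det\bS}\ge1\big\}.
$$
Note that $\Ent(p_{\bS})\ge\Ent(p)$. The following facts about kernel smoothing are proved in Appendix~\ref{app:kde}.

\begin{lemma}\label{lem:kde}
\leavevmode
\begin{enumerate}
\item The function $\psi$ is a finite modulus, and $\psi(s)\le s\Fi/2+\sqrt{s\Fi}$.
\item There is $C_0$ such that, almost surely for all large $n$, we have $v_{\D_n}\le2v$ and
\begin{equation}
|\Ent(\hat p_{\bS})-\Ent(p_{\bS})|+\|\hat p_{\bS}-p_{\bS}\|_1\le C_0\big(n\sqrt{\det\bS}\big)^{-1/(2d+2)}\quad\text{for all }\bS\in\mathcal S_n.\label{eq:kde}
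\end{equation}
\end{enumerate}
\end{lemma}

Let $\mathcal A_n$ be the event that $v_{\D_n}\le2v$ and \eqref{eq:kde} hold. Fix $c_0\in(0,1)$ such that $\log c_0+\frac d2\log(4\pi e)<\Ent(p)-C_0$. On $\mathcal A_n$, the learned covariance cannot collapse.

\begin{lemma}\label{lem:det}
On $\mathcal A_n$, if $k\le c_0n$, then every M step produces a covariance with $\sqrt{\det\Sg}\ge c_0/k$.
\end{lemma}

\begin{proof}
Otherwise there is $\lambda\in(0,1]$ such that $\bS:=\Sg+\lambda\bI\in\mathcal V$ has $\sqrt{\det\bS}=c_0/k$. Since $\tr\Sg\le v_{\D_n}\le2v$, we have $\bS\in\mathcal S_n$, and hence $\Ent(\hat p_{\bS})\ge\Ent(p)-C_0$. On the other hand, if $J$ is the assignment that produced $\Sg$, then
\begin{align*}
\Ent(\hat p_{\bS})&\le\log k+\Ent(\bX+\bS^{1/2}\bZ\mid J)\le\log k-\E\log\phi_{2\bS}(\bX+\bS^{1/2}\bZ-\bmu_J)\\
&=\log k+\tfrac12\log\det(4\pi\bS)+\tfrac14\big(\tr(\bS^{-1}\Sg)+d\big)\le\log c_0+\tfrac d2\log(4\pi e).
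\end{align*}
This contradicts the choice of $c_0$.
\end{proof}

We can now show that the EM iterates stay close to a consistent kernel estimate.

\begin{theorem}\label{thm:klsample}
Let $b\in(0,\frac12]$. On $\mathcal A_n$, consider any run of sample EM with
\begin{equation}
k/n\le c_0b^{5d+4}\qquad\text{and}\qquad\psi(\Lambda_bs_0)\le b^2.\label{eq:feasible}
\end{equation}
Then, for all $t\ge1$ and with $C$ independent of $b$,
$$
\kl[\hat p_{b\Sg_t}\parallel\hat f_t]\le\frac{B+4d}t+Cb,\qquad\|\hat p_{b\Sg_t}-p\|_1\le C_0b^2+\psi(Mb).
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:det}, $n\sqrt{\det(b^2\Sg_t)}\ge b^{-(4d+4)}$ for all $t\ge0$. Also $\Sg_t\preceq M\bI$. So \eqref{eq:kde} applies to $b\Sg_t$ and $b^2\Sg_t$, with right-hand side at most $C_0b^2$. This proves the second claim. Together with Part 1 of Lemma~\ref{lem:smooth}, it also gives
\begin{equation}
0\le\kl[\hat p_{b\Sg_t}\parallel\hat f_t]\le L(\bth_t)-\Ent(p)+C_0b^2+db/2.\label{eq:klL}
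\end{equation}
Part 3 of that lemma gives $L(\bth_t)\le\Ent(p)+B$. Hence $\Delta_t\le B+C_0+d$ for all $t$.

If $\Sg_t\preceq\Lambda_b\Sg_0$, then by \eqref{eq:feasible} both $\Ent(\hat p_{b\Sg_t})$ and $\Ent(\hat p_{b^2\Sg_t})$ are within $(C_0+1)b^2$ of $\Ent(p)$. For such $t$, Lemma~\ref{lem:epi} yields
$$
L(\bth_{t+1})\le\Ent(p)+Cb+2\sqrt{d\Delta_t}.
$$
Lemma~\ref{lem:dyn}, with $\ell=\Ent(p)+Cb$ and $\epsilon=b$, shows that $L(\bth_t)\le\Ent(p)+(C+1)b+(B+4d)/t$ for all $t\ge1$. Substituting this into \eqref{eq:klL} proves the first claim.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We use the standard bound for plug-in classifiers. Let $h(\bx)$ maximize $f(\bx,\cdot)$ and let $h^\ast(\bx)$ maximize $p(\bx,\cdot)$. Where they differ, $p(\bx,h^\ast)-p(\bx,h)\le|p-f|(\bx,h^\ast)+|p-f|(\bx,h)$. Integration and Pinsker's inequality give
\begin{equation}
\Err[h]-\Err^\ast\le\|f-p\|_1\le\sqrt{2\kl[p\parallel f]}.\label{eq:plugin}
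\end{equation}

\subsection{Proof of Theorem~\ref{thm:pop}}
\begin{proof}
The first inequality is \eqref{eq:plugin}. By Part 3 of Lemma~\ref{lem:smooth}, $\kl[p\parallel f_t]\le B$, and so $\Delta_t\le B$, for all $t$. Fix $b\in(0,\frac12]$. If $\Sg_t\preceq\Lambda_b\Sg_0$, then
$$
\Ent(p)\le H_{\D}(b^2\Sg_t)\le H_{\D}(b\Sg_t)\le\Ent(p)+\psi(\Lambda_bs_0).
$$
By Lemma~\ref{lem:epi}, condition \eqref{eq:hyp} holds with $\epsilon=b$ and $\ell=\Ent(p)+2\psi(\Lambda_bs_0)/b+6b(d+B)$. Lemma~\ref{lem:dyn} proves the theorem with
$$
\varrho_1(s):=\inf_{0<b\le1/2}\big\{b+6b(d+B)+2\psi(\Lambda_bs)/b\big\},
$$
which is a modulus because $\psi$ is one.

If $\Fi<\infty$, put $\xi:=(s_0\Fi/B)^{1/(4\omega+1)}$ and $\epsilon:=Be^{\sqrt{B/d}}\xi$. There is nothing to prove if $\epsilon>B$. Otherwise $\Lambda_\epsilon=\xi^{-4\omega}$, so $\frac12\Lambda_\epsilon s_0\Fi=\frac12B\xi\le\epsilon$. By Theorem~\ref{thm:loj}, condition \eqref{eq:hyp} holds with $\ell=\Ent(p)+\epsilon$. Lemma~\ref{lem:dyn} gives $\kl[p\parallel f_t]\le(B+4d)/t+2\epsilon$.
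\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
Almost surely $\mathcal A_n$ holds for all large $n$, and on $\mathcal A_n$ the covariances are nonsingular by Lemma~\ref{lem:det}. Call $b\in(0,\frac12]$ \emph{feasible for} $u$ if $u\le c_0b^{5d+4}$ and $\psi(\Lambda_bu)\le b^2$. If $b$ is feasible for $s_0+k/n$, then Theorem~\ref{thm:klsample}, Pinsker's inequality and the triangle inequality give
$$
\|\hat f_t-p\|_1\le\sqrt{2(B+4d)/t}+C\sqrt b+\psi(Mb).
$$
Let $\varrho_2(u)$ be the smaller of $2$ and the infimum of $C\sqrt b+\psi(Mb)$ over all $b$ feasible for $u$. Each $b$ is feasible for all sufficiently small $u$, so $\varrho_2$ is a modulus. The bound on the classification error follows from \eqref{eq:plugin}.

If $\Fi<\infty$, then $\psi(s)\le C\sqrt s$ for $s\le M$. Moreover $\Lambda_b\le Cb^{-5d}$, since $4\omega\le5d$. Hence, for a large constant $C'$, the value $b=C'u^{1/(5d+4)}$ is feasible for all small $u$. Thus $\varrho_2(u)\le Cu^{1/(10d+8)}$.
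\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We need three more lemmas, proved in Appendices~\ref{app:ripple}--\ref{app:gain}. The first says that a consistent fit needs components that are much wider than their spacing.

\begin{lemma}\label{lem:ripple}
Let $p$ be any probability density on $\R^d\times[m]$. Let $g_n$ be mixtures of the form \eqref{eq:model}, with $k_n$ components and covariances $\Sg_n\to\mathbf 0$. If $\sup_nk_n\sqrt{\det\Sg_n}<\infty$, then $\liminf_n\|g_n-p\|_1>0$.
\end{lemma}

The second turns an error in the density into an error in classification. In Parts 2 and 3 of the theorem, the fit for a general $\bmu$ is obtained from the fit $g$ for $\bmu=\mathbf 0$ by translating the classes. The true density for $\bmu=\mathbf 0$ is $p_0(\bz,y):=\phi(\bz)/2$. The classifier for $\bmu$ compares $g(\bx-\bmu,+1)$ with $g(\bx+\bmu,-1)$. Its excess risk, averaged over $\bmu$, is at least
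$$
\mathcal E(g):=\frac12\iint|\phi(\bz)-\phi(\bz')|\;\mathbf 1\Big[\big(g(\bz,+1)-g(\bz',-1)\big)\big(\phi(\bz)-\phi(\bz')\big)<0\Big]\,\phi(\bmu)\,d\bx\,d\bmu,
$$
where $\bz=\bx-\bmu$ and $\bz'=\bx+\bmu$. Let $W_2$ be the quadratic Wasserstein distance.

\begin{lemma}\label{lem:transfer}
Let $g_n$ be probability densities on $\R^d\times\{\pm1\}$ with $W_2(g_n,p_0)\to0$ and $\inf_n\Ent(g_n)>-\infty$. If $\mathcal E(g_n)\to0$, then $\|g_n-p_0\|_1\to0$.
\end{lemma}

The third says that a linear number of components suffices to overfit.

\begin{lemma}\label{lem:gain}
Let the sample be drawn from $p_0$, and let $k/n\to\alpha\in(0,1)$ with $k/2$ spherical components per class. There is $c=c(\alpha,d)>0$ such that the empirical risk satisfies $\Pr[\inf_{\bth}L(\bth)\le\Ent(p_0)-c]\to1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, Part 1]
The upper bound follows from Theorem~\ref{thm:pop}. Suppose that $\bar D_t\le C/(t\log^3t)$ for all $t\ge2$. By the Cauchy--Schwarz inequality, for $i\ge1$,
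$$
\limsup_{k\to\infty}\sum_{2^i\le t<2^{i+1}}\sqrt{\Delta_t}\le\sqrt{2^i\bar D_{2^i}}\le Ci^{-3/2}.
$$
Also $\Delta_0,\Delta_1\le B$. So there is $C'$ with $\limsup_k\sum_{t<T}\sqrt{\Delta_t}<C'$ for all $T$. For each $T$, choose $k_T\ge T$ for which this sum is at most $C'$ and $\kl[p\parallel f_T]\le\bar D_T+1/T$. These fits converge to $p$ in $L_1$ as $T\to\infty$. By Part 3 of Lemma~\ref{lem:step}, their covariances satisfy $\Sg_T\preceq e^{2C'}\Sg_0\preceq Ck_T^{-2/d}\bI$. This contradicts Lemma~\ref{lem:ripple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, Part 2]
Take $\bmu=\mathbf 0$, and let $\alpha_0$ be the constant $c_0$ for $p_0$. Constants in this proof may depend on $\alpha$. Since $k<n$, the likelihood tends to zero uniformly in the other parameters as the variance tends to $0$ or $\infty$. The means can be restricted to the convex hull of the data. So a maximizer $\hat\bth$ exists almost surely. An EM iteration that changes the parameter strictly increases the likelihood, so $\hat\bth$ is a fixed point. Let $g_n$ be its density and $\hat\sigma^2\bI$ its covariance. We work on $\mathcal A_n\cap\{L(\hat\bth)\le\Ent(p_0)-c\}$, with $c$ from Lemma~\ref{lem:gain}. The probability of this event tends to one.

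Fix $b:=\min\{1,c/(2d)\}$ and let $q:=\hat p_{b\hat\sigma^2\bI}$. By Part 1 of Lemma~\ref{lem:smooth},
\begin{equation}
\Ent(q)\le-\int q\log g_n\le\Ent(p_0)-3c/4.\label{eq:overfit}
\end{equation}
In view of \eqref{eq:kde}, this forces $n\hat\sigma^d\le C$. Lemma~\ref{lem:det} gives $n\hat\sigma^d\ge1$. In particular $\hat\sigma\to0$, and $q\le C\hat p_{\bS}$ for a deterministic matrix $\bS=C'n^{-2/d}\bI$.

Since $\log p_0$ is quadratic, $-\int q\log p_0\to\Ent(p_0)$ in probability. Use \eqref{eq:overfit}, the bound $\log(1+x)\le3x^{1/3}$ for $x\ge0$, and H\"older's inequality. With probability tending to one,
$$
\frac c2\le\int q\log\frac{g_n}{p_0}\le3\Big(\int q^{3/2}p_0^{-1/2}\Big)^{2/3}\|g_n-p_0\|_1^{1/3}.
$$
Expand one factor $\hat p_{\bS}$ as a sum over the observations, condition on the observation involved, and apply Jensen's inequality. This gives
$$
\E\int\hat p_{\bS}^{3/2}p_0^{-1/2}\le\int p_{\bS}\big(p_{\bS}+\phi_{\bS}(\mathbf 0)/n\big)^{1/2}p_0^{-1/2}\le C
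$$
for large $n$, because $p_{\bS}=\phi_{\bI+\bS}/2$ and $\phi_{\bS}(\mathbf 0)/n$ is constant. By Markov's inequality, there is $c'>0$ such that $\|g_n-p_0\|_1\ge c'$ with probability at least $\frac12$, for all large $n$.

At a fixed point, $(\bmu_J+\hat\sigma\bZ,Y)$ has density $g_n$. Hence $W_2^2(g_n,\D_n)\le2d\hat\sigma^2$, and $W_2(g_n,p_0)\to0$ in probability. By Parts 2 and 1 of Lemma~\ref{lem:smooth}, and by \eqref{eq:kde},
$$
\Ent(g_n)\ge L(\hat\bth)-\tfrac52d\ge\Ent(\hat p_{\hat\sigma^2\bI})-3d\ge\Ent(p_0)-C_0-3d .
$$
Suppose that $\E\mathcal E(g_n)\to0$ along a subsequence. Then we can select one sample for each large $n$ in it so that the hypotheses of Lemma~\ref{lem:transfer} hold and $\|g_n-p_0\|_1\ge c'$. This contradiction shows that $\liminf_n\E\mathcal E(g_n)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, Part 3]
Take $\bmu=\mathbf 0$ and write $\Sg_t=\sigma_t^2\bI$. Here $\sigma_t>0$, because $\bX$ is not finitely supported. All means lie in $\R^r\times\{\mathbf 0\}$. On this subspace $f_t=(2\pi\sigma_t^2)^{-(d-r)/2}g_t$, where $g_t$ is the $r$-dimensional mixture with the same parameters. Let $p_0$ now be the density on $\R^r\times\{\pm1\}$, so that $-\E\log g_t\ge\Ent(p_0)$. The optimal partition has $\sigma_0^2\le Ck^{-2/r}$. By the monotonicity of EM and inequality \eqref{eq:Mstep} in the appendix,
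$$
\frac{d-r}2\log(2\pi\sigma_t^2)+\Ent(p_0)\le L(\bth_t)\le L(\bth_0)\le\log k+\frac d2\log(2\pi e\sigma_0^2)\le C-\frac{d-r}{r}\log k .
$$
Thus $\sigma_t\le Ck^{-1/r}$ for all $t$. Lemma~\ref{lem:ripple} in dimension $r$ gives $\liminf_k\|g_{t_k}-p_0\|_1>0$.

The assignment that produced $\bth_t$ satisfies $\E\|\bX-\bmu_J\|^2=d\sigma_t^2$. So $W_2^2(g_t,p_0)\le(d+r)\sigma_t^2$, which tends to zero uniformly in $t$. Part 2 of Lemma~\ref{lem:smooth}, in dimension $r$ and with $A=d$, gives $\Ent(g_t)\ge\Ent(p_0)-\frac52d$. By Lemma~\ref{lem:transfer}, no subsequence of $\mathcal E(g_{t_k})$ tends to zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}
\begin{proof}
Lloyd iterations do not increase the distortion. Hence, for fixed $l$ and large $n$, $s_0$ is at most the average squared distance from an observation to the nearest of the first $l$ observations in its class. As $n\to\infty$, this average converges almost surely to its conditional expectation given those seeds. The limit tends to zero as $l\to\infty$ by dominated convergence, because the observations of a class are almost surely dense in its support. So $s_0\to0$ almost surely, and Part 1 follows from Theorem~\ref{thm:sample}.

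The same theorem gives sufficiency in Part 2. If $k_n/n\not\to0$, pick $0<\alpha<\min\{\alpha_0,\limsup_nk_n/n\}$. Along a subsequence on which $k_n\ge\alpha n$, start from the posterior assignment of the maximum likelihood fit with $2\lfloor\alpha n/2\rfloor$ components. Its distortion tends to zero in probability, and EM does not move from it. By Part 2 of Theorem~\ref{thm:sharp}, consistency fails for some $\bmu$.
\end{proof}

\section{Conclusion}

We have shown that MDA, run by EM from a $k$-means partition, is a consistent nonparametric classifier. Overspecification is safe for all class densities with finite variance and entropy, provided that $k=o(n)$. The number of iterations needed does not grow with $k$. The learned covariance is what makes this work, since it rules out bad fixed points at fine scales.

Several questions remain open. We do not claim that the exponents in $\varrho_1$ and $\varrho_2$ are optimal, and a small distortion requires a number of components exponential in $d$. For Gaussian classes, parametric bounds are much sharper than ours. The necessity of $k=o(n)$ is proved through the maximum likelihood fit, and we do not know whether the run started from $k$-means also fails for every $\alpha>0$. Finally, our argument uses a covariance shared by the components, and does not cover component-specific covariances.

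\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
For any assignment $J$ and any parameter $\bth$, the free energy is
\begin{align*}
G(J,\bth)&:=\E\log\frac{\Pr[J\mid\bU]}{w_J\phi_{\Sg}(\bX-\bmu_J)}\\
&=\MI(\bU;J)+\kl[\mathrm{law}(J)\parallel w]+\tfrac12\log\det(2\pi\Sg)+\tfrac12\E\|\Sg^{-1/2}(\bX-\bmu_J)\|^2 .
\end{align*}
The difference $G(J,\bth)-L(\bth)$ is the expected KL divergence from $\Pr[J=\cdot\mid\bU]$ to $\tau(\bU)$. It is nonnegative, and it vanishes for the posterior assignment. The M step gives the unique minimizer $\bth^+$ of $G(J,\cdot)$. Hence, for \emph{any} assignment $J$,
\begin{equation}
L(\bth^+)\le G(J,\bth^+)=\MI(\bU;J)+\tfrac12\log\det(2\pi e\Sg^+).\label{eq:Mstep}
\end{equation}

Now let $J$ be the posterior assignment of $\bth$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sg^{-1}\Sg^+$. Conditional means minimize squared error, so $\sum_i\lambda_i\le da$. By concavity, $\sum_i\log\lambda_i\le d\log a$. Together with \eqref{eq:Mstep}, this proves Part 1.

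Subtracting \eqref{eq:Mstep} from $L(\bth)=G(J,\bth)$ gives $2\Delta\ge da-d-\sum_i\log\lambda_i$. Therefore
$$
2\Delta\ge d(a-1-\log a)\ge0\qquad\text{and}\qquad2\Delta\ge\sum_i(\lambda_i-1-\log\lambda_i).
$$
For $x\ge1$ we have $x-1-\log x\ge\max\{\frac12\log^2x,\ \frac x2-1\}$. So the first inequality proves Part 2. The second gives $\log\lambda_i\le2\sqrt\Delta$ for each $i$, and $\log\lambda_i\le2\sqrt{\Delta/d}$ when all $\lambda_i$ are equal. This is Part 3.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Parts 1 and 2 are invariant under linear changes of variables, so we prove them for $\Sg=\bI$. Write $f=f_{\bth}$. The function $\log f(\bx,y)+\|\bx\|^2/2$ is the logarithm of a sum of exponentials of affine functions of $\bx$, so it is convex. Hence
\begin{equation}
\log f(\bx+\bz,y)\ge\log f(\bx,y)+\bz^\top\nabla_{\bx}\log f(\bx,y)-\tfrac12\|\bz\|^2.\label{eq:semi}
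\end{equation}
Taking $(\bx,y)=\bU$ and $\bz=\sqrt b\,\bZ$ gives $-\int q_{b\Sg}\log f\le L(\bth)+db/2$, which is Part 1.

For Part 2, let $\bX':=\bmu_J+\bZ$. Then $(\bX',Y)$ has density $f$, and $\nabla_{\bx}\log f(\bX',Y)=-\E[\bZ\mid\bX',Y]$ has second moment at most $d\le A$. Also $\E\|\bX-\bX'\|^2\le A+d\le2A$. Apply \eqref{eq:semi} with $\bx=\bX'$ and $\bz=\bX-\bX'$. The Cauchy--Schwarz inequality gives $L(\bth)\le\Ent(f)+(\sqrt2+1)A$.

For Part 3, note that after an M step, $f_{\bth}$ has the same class probabilities and class means as $Q$. Its within-class variance is $\E\|\bmu_J-\E[\bX\mid Y]\|^2+\tr\Sg=v_Q$. Thus $\tr\Sg\le v_Q$. Since Gaussians maximize entropy for a given variance, $\Ent(f_{\bth})\le\log m+\frac d2\log(2\pi ev_Q/d)$. Part 2 applies with $A=d$, and $\frac52d+\frac d2\log2\le3d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kde}}\label{app:kde}
\begin{proof}
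\emph{Part 1.} For $\bS\preceq s\bI$ we have $\|p_{\bS}-p\|_1\le\E\|p(\cdot-\bS^{1/2}\bZ,\cdot)-p\|_1$. This tends to zero with $s$, uniformly in $\bS$, by continuity of translations in $L_1$. If $\Fi<\infty$, it is at most $\E|\bZ^\top\bS^{1/2}\nabla_{\bx}\log p(\bU)|\le\sqrt{s\Fi}$.

By \eqref{eq:mono}, $\Ent(p_{\bS})\le\Ent(p_{s\bI})<\infty$. Up to an additive constant, $\Ent(q)=\frac12\E_q\|\bX\|^2-\kl[q\parallel\phi/m]$. Since the KL divergence is lower semicontinuous, $\Ent(p_{s\bI})\to\Ent(p)$ as $s\to0$. By de Bruijn's identity, $\frac{d}{ds}\Ent(p_{s\bI})$ is half the Fisher information of $p_{s\bI}$. Convolution does not increase Fisher information, so $\Ent(p_{s\bI})-\Ent(p)\le s\Fi/2$.

\emph{Part 2.} The claim about $v_{\D_n}$ is the strong law of large numbers. Fix $\bS\in\mathcal S_n$ and put $\epsilon:=\phi_{\bS}(\mathbf 0)/n\le(n\sqrt{\det\bS})^{-1}$. Since $\E\hat p_{\bS}=p_{\bS}$ and the observations are exchangeable,
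$$
\Ent(p_{\bS})-\E\Ent(\hat p_{\bS})=\E\kl[\hat p_{\bS}\parallel p_{\bS}]=\E\log\frac{\hat p_{\bS}}{p_{\bS}}(\bX_1+\bS^{1/2}\bZ,Y_1)\le\int p_{\bS}\log\Big(1+\frac\epsilon{p_{\bS}}\Big).
$$
In the last step we bounded the contribution of the first observation to $\hat p_{\bS}$ by $\epsilon$, and applied Jensen's inequality to the others. Let $\eta:=1/(d+1)$. By $\log(1+x)\le x^\eta/\eta$ and H\"older's inequality, the right-hand side is at most
$$
\frac{\epsilon^\eta}\eta\int p_{\bS}^{1-\eta}\le\frac{\epsilon^\eta}\eta\Big(\int(1+\|\bx\|^2)\,p_{\bS}\Big)^{1-\eta}\Big(\int(1+\|\bx\|^2)^{-d}\Big)^{\eta}\le C\epsilon^\eta .
$$
Pinsker's inequality then gives $\E\|\hat p_{\bS}-p_{\bS}\|_1\le C\epsilon^{\eta/2}$.

Changing one observation changes $\|\hat p_{\bS}-p_{\bS}\|_1$ by at most $2/n$. It changes $\Ent(\hat p_{\bS})$ by at most $\log(en)/n$. Indeed, write $\hat p_{\bS}=(1-\frac1n)q'+\frac1nq''$, where $q''$ is the kernel at that observation. Then $\Ent(\hat p_{\bS})-(1-\frac1n)\Ent(q')-\frac1n\Ent(q'')$ lies between $0$ and the binary entropy of $1/n$, and $\Ent(q'')$ does not depend on the observation. By McDiarmid's inequality, both quantities are within $n^{-1/4}$ of their means, except with probability at most $4\exp(-c\sqrt n/\log^2n)$.

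Every $\bS\in\mathcal S_n$ satisfies $n^{-2}M^{1-d}\bI\preceq\bS\preceq M\bI$. So $\mathcal S_n$ has a subset of size polynomial in $n$ that contains, for each $\bS\in\mathcal S_n$, a matrix $\bS'$ with $(1-\frac1n)\bS\preceq\bS'\preceq(1+\frac1n)\bS$. For any $Q$, \eqref{eq:mono} gives $|H_Q(\bS)-H_Q(\bS')|\le d/n$. Also $\|q_{\bS}-q_{\bS'}\|_1\le\|\phi_{\bS}-\phi_{\bS'}\|_1\le C/n$. Finally, $n^{-1/4}\le C(n\sqrt{\det\bS})^{-\eta/2}$ on $\mathcal S_n$. A union bound and the Borel--Cantelli lemma prove \eqref{eq:kde}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ripple}}\label{app:ripple}
\begin{proof}
Suppose that $\|g_n-p\|_1\to0$ along a subsequence. Fix a class of positive probability and omit it from the notation. Let $\mathbb B$ be the open unit ball. Define
$$
\epsilon_n(\bx):=\int_{\mathbb B}|g_n(\bx+\Sg_n^{1/2}\bz)-p(\bx)|\,d\bz,\qquad\bv_{nj}(\bx):=\Sg_n^{-1/2}(\bmu_{nj}-\bx),
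$$
and let $N_n(\bx)$ be the number of $j$ with $\bv_{nj}(\bx)\in\mathbb B$. Continuity of translations in $L_1$ gives $\int\epsilon_n\to0$. Pass to a subsequence along which $\epsilon_n\to0$ and $g_n\to p$ almost everywhere. The integrals $\int N_n\le k_n\sqrt{\det\Sg_n}\,|\mathbb B|$ are bounded, so $\liminf_nN_n<\infty$ almost everywhere by Fatou's lemma. Hence there are a point $\bx$, an integer $N$ and a further subsequence such that $g_n(\bx)\to p(\bx)\in(0,\infty)$, $\epsilon_n(\bx)\to0$ and $N_n(\bx)\le N$.

Let $\nu_n$ be the distribution that puts the posterior probability $\tau_j(\bx)$ at the point $\bv_{nj}(\bx)$. Its moment generating function is
$$
\bz\mapsto e^{\|\bz\|^2/2}\,g_n(\bx+\Sg_n^{1/2}\bz)/g_n(\bx).
$$
These convex functions converge to $e^{\|\bz\|^2/2}$ in $L_1(\mathbb B)$, and hence pointwise on $\mathbb B$. So $\nu_n$ converges weakly to $\mathcal N(\mathbf 0,\bI)$. For large $n$, it then gives positive mass to each of $N+1$ fixed disjoint open balls in $\mathbb B$. This contradicts $N_n(\bx)\le N$.
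\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
\begin{proof}
The second moments of $g_n$ are bounded and their entropies are bounded below. So $\sup_n\int g_n\log_+g_n<\infty$, and the $g_n$ are uniformly integrable.

Let $A,A'$ be closed cubes with $\max_A\phi<\min_{A'}\phi$. The map $(\bx,\bmu)\mapsto(\bz,\bz')$ is a linear bijection, and the weight $|\phi(\bz)-\phi(\bz')|\phi(\bmu)$ is bounded away from zero on $A\times A'$. Since $\mathcal E(g_n)\to0$, the subset of $A\times A'$ on which $g_n(\bz,+1)>g_n(\bz',-1)$ has Lebesgue measure tending to zero. By uniform integrability,
$$
\int_A\int_{A'}\big(g_n(\bz,+1)-g_n(\bz',-1)\big)_+\,d\bz'\,d\bz\to0 .
$$
The average of $g_n(\cdot,-1)$ over $A'$ converges to that of $\phi/2$. Jensen's inequality therefore gives $\int_A(g_n(\bz,+1)-\frac12\max_{A'}\phi)_+\,d\bz\to0$. If $\mathbf 0\notin A$, we can choose $A'$ so that $\max_{A'}\phi$ is arbitrarily close to $\max_A\phi$. Hence
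$$
\int_A\big(g_n(\bz,+1)-\tfrac12\max\nolimits_A\phi\big)_+\,d\bz\to0 .
$$
Subdividing $A$ into small cubes shows that $\int_A(g_n-p_0)_+(\bz,+1)\,d\bz\to0$. Finitely many such cubes carry all but an arbitrarily small part of the mass of $p_0$, and by weak convergence also of $g_n$. The same argument applies to the other class. Thus $\|g_n-p_0\|_1=2\int(g_n-p_0)_+\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
\begin{proof}
Write the sample as $\bU_i=(\bZ_i,Y_i)$. We approximate $p_0$ by components on a lattice, and add a small bump at some of the observations. Let $A_R:=[-R,R]^d$ and $\chi_R:=\Pr[\bZ\notin A_R]\le2de^{-R^2/2}$. The number $R\ge2$ will be a large constant. Define $\delta$ by $(2R+2)^d/\delta^d=\alpha n/8$, and let $\kappa:=\phi_{R^2\delta^2\bI}$. Then
$$
\beta:=\frac{\kappa(\mathbf 0)}n=\frac{\alpha}{8(2\pi)^{d/2}R^d(2R+2)^d}\le1
$$
does not depend on $n$. For a constant $\gamma>0$, let $g:=g^{(0)}+g^{(1)}+g^{(2)}$, where
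\begin{align*}
g^{(0)}(\bz,y)&:=\frac12\sum_{\bv\in\delta\mathbb Z^d\cap A_{R+1}}\delta^d\phi(\bv)\,\kappa(\bz-\bv),\\
g^{(1)}(\bz,y)&:=\frac1n\sum_{i\le n}\mathbf 1[\bZ_i\notin A_R,\,Y_i=y]\,\kappa(\bz-\bZ_i),\\
g^{(2)}(\bz,y)&:=\frac\gamma n\sum_{i\le\alpha n/8}\mathbf 1[\bZ_i\in A_1,\,Y_i=y]\,\kappa(\bz-\bZ_i).
\end{align*}
If $\chi_R<\alpha/8$, then with probability tending to one $g$ has at most $k/2$ components per class. With $\lambda:=\alpha(1-\chi_1)/8$, its mass satisfies $\log\int g\le\chi_R+\gamma\lambda+o_P(1)$.

By Poisson summation, $\sum_{\bv\in\delta\mathbb Z^d}\delta^d\kappa(\bz-\bv)\ge1-\zeta_R$, where $\zeta_R:=\sum_{\mathbf l\in\mathbb Z^d\setminus\{\mathbf 0\}}e^{-2\pi^2R^2\|\mathbf l\|^2}$. Since $\delta\to0$, it follows that $g^{(0)}\ge(1-2\zeta_R)p_0$ on $A_R$ for large $n$. If $\bZ_i\notin A_R$, then $g^{(1)}(\bU_i)\ge\beta\ge e^{-R^2/2}\ge p_0(\bU_i)$ for large $R$. Hence, for every $i$,
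$$
g(\bU_i)\ge(1-2\zeta_R)(1+u_i)\,p_0(\bU_i),\qquad u_i:=\mathbf 1[\bZ_i\in A_2]\,\frac{g^{(2)}(\bU_i)}{p_0(\bU_i)} .
$$

Let $T:=\frac1n\sum_i\log(1+u_i)$. In $\frac1n\sum_i\E u_i$, the terms that pair two different observations contribute $\gamma\lambda+o(1)$. The terms that pair an observation with itself contribute at least $\gamma\lambda\beta+o(1)$, because $p_0\le1$. Next, let $K_i:=\frac1n\sum_l\kappa(\bZ_i-\bZ_l)$. Given $\bZ_i$, its mean is at most $1+\beta$ and its variance is at most $\beta$, so $\E K_i^2\le5$. Moreover, $u_i\le C\gamma K_i$ with $C$ depending only on $d$. Since $\log(1+u)\ge u-u^2/2$,
$$
\E T\ge\gamma\lambda(1+\beta)-C_1\gamma^2-o(1),\qquad C_1=C_1(d).
$$
Deleting the $l$-th observation from both sums that define $T$ changes it by at most $C\gamma K_l/n$. The Efron--Stein inequality gives $\operatorname{Var}T=O(1/n)$.

The normalized function $g/\int g$ is a density of the form \eqref{eq:model}. Combining the estimates above with the law of large numbers for $\log p_0(\bU_i)$, its empirical risk is at most
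$$
\Ent(p_0)-\gamma\lambda\beta+C_1\gamma^2+\chi_R-\log(1-2\zeta_R)+o_P(1).
$$
Take $\gamma:=\lambda\beta/(2C_1)$. The gain $\lambda^2\beta^2/(4C_1)$ is of order $R^{-4d}$, while $\chi_R$ and $\zeta_R$ decay exponentially in $R^2$. A sufficiently large $R$ proves the lemma.
\end{proof}

\end{document}
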